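\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On Plant-Independent Disturbances That Destabilize LS-based Self-tuning Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded noise can destabilize a least-squares (LS) based self-tuning regulator (STR) if it is computed from the true parameter and the initial values. We show that none of this knowledge is needed. For the first-order model with known input gain, a single sequence, arbitrarily small and tending to zero, makes both the estimate and the mean-square output unbounded for every parameter and all initial values. In fact, a generic vanishing sequence has this property. For autoregressive plants of all orders with known input coefficients, a single sequence of independent, non-centered random variables destabilizes each system with probability one. Hence one deterministic sequence destabilizes almost all of them.
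\end{abstract}

\section{Introduction}

Guo and Chen \cite{GC} showed that the LS-based STR of \AA str\"om and Wittenmark \cite{AW} stabilizes minimum-phase linear plants with known input gain and martingale difference noise. In particular, for
$$
y_{t+1}=a_1y_t+\dots+a_py_{t-p+1}+u_t+w_{t+1}
$$
with bounded, centered i.i.d.\ noise, every plant and every initial condition give
\begin{equation}\label{ms}
\varlimsup_{t\to\infty}\frac1t\sum_{i=1}^t y_i^2<+\infty
\end{equation}
almost surely. The noise-free case goes back to \cite{GRC}, and sharp convergence rates are given in \cite{Guo}. For an unknown gain, Kumar \cite{Kumar} treated Gaussian noise and almost every parameter, and Liu \cite{Liu} has recently treated martingale noise under a coprimeness condition.

Without statistical assumptions, bounded noises can cause parameter drift and bursts in adaptive systems (see \cite{Egardt}, \cite{Anderson}, \cite{Tsakalis}). For the LS-based STR, the closest result to ours is that of Xu and Li \cite{XL}. Given a first-order plant and its initial values, they construct an arbitrarily small noise for which the estimate and the ratio $\sum_{i\le t}y_i^2/\sum_{i\le t}w_i^2$ are unbounded. Their noise cancels the term $(\theta-\theta_t)y_t$ exactly while the estimate $\theta_t$ drifts away from the true parameter $\theta$, and is then switched off to release a burst.

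How serious is this risk? First, an unbounded ratio does not exclude \eqref{ms}, since the noise energy may grow slowly. Second, the noise is fitted to one trajectory. The drift takes a long time, during which the frozen closed loop is exponentially unstable. (See \cite{EP} for the role of attracting and repelling invariant sets in adaptive systems.) One would therefore expect a slightly different trajectory to burst early and correct its estimate before any harm is done. This suggests that a noise fixed in advance can destabilize only an exceptional set of plants, and that a random initial estimate would remove the danger.

We prove that the opposite holds. For the model of \cite{XL}, one vanishing sequence violates \eqref{ms} for \emph{all} parameters and \emph{all} initial values simultaneously, and such sequences are generic. For the above plants of arbitrary order, one sequence of independent random variables violates \eqref{ms} almost surely for every plant and every initial condition. These are the same quantifiers as in the stochastic stability theorem. To our knowledge, the earlier counterexamples for this regulator all depend on the plant and on the initial values.

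We retain from \cite{XL} the alternation of drift and burst, but replace exact cancellation by \emph{delayed loss of stability}: an analytic slow--fast system may follow a branch of equilibria long after that branch has become unstable. This phenomenon was analyzed by Neishtadt \cite{Nei} and, for maps, by Baesens \cite{Bae}. In general the delay ends at a buffer point (see \cite{Nei26}). The main step here is to design a noise profile, from the Koebe function, that carries an open set of trajectories arbitrarily far into the unstable region. The profile is also short enough for the resulting burst to dominate the elapsed time. All the estimates on the delay that we need are proved directly.

Our results concern the unmodified regulator. With prior bounds on the parameters, suitably modified LS schemes do have robust stability guarantees (see \cite{PLK} and \cite{CGHM}).

\section{Main Results}

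We study the model
\begin{equation}\label{model}
y_{t+1}=\theta^T\varphi_t+u_t+w_{t+1},\qquad \varphi_t\triangleq(y_t,\dots,y_{t-p+1})^T,
\end{equation}
where $p\ge1$ and $\theta\in\mathbb R^p$ is unknown. Fix any $w>0$. The noises to be constructed satisfy

\begin{ass}\label{ass}
$|w_t|\le w$ for all $t\ge1$, and $w_t\to0$.
\end{ass}

From some time $t_0\ge0$ on, the plant is controlled by the LS-based STR
\begin{align*}
\theta_{t+1}&=\theta_t+R_{t+1}^{-1}\varphi_t\,(y_{t+1}-u_t-\theta_t^T\varphi_t),\\
R_{t+1}&=R_t+\varphi_t\varphi_t^T,\qquad u_t=-\theta_t^T\varphi_t,
\end{align*}
where $R_{t_0}$ is symmetric and positive definite. With $\tth_t\triangleq\theta-\theta_t$, the closed loop is
\begin{equation}\label{cl}
y_{t+1}=\tth_t^T\varphi_t+w_{t+1},\quad R_{t+1}=R_t+\varphi_t\varphi_t^T,\quad
\tth_{t+1}=\tth_t-R_{t+1}^{-1}\varphi_ty_{t+1}.
\end{equation}
A \emph{self-tuning system of order $p$} is a choice of $(t_0,\theta,\theta_{t_0},\varphi_{t_0},R_{t_0})$. The case $p=1$ is the system of \cite{XL}, whose $r_t$ is our $R_{t+1}$. We say that $\{w_t\}$ \emph{destabilizes} the system if
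\begin{equation}\label{unst}
\varlimsup_{t\to\infty}|\tth_t|=+\infty\qquad\text{and}\qquad
\varlimsup_{t\to\infty}\frac{y_t^2}{t}=+\infty .
\end{equation}
For a bounded noise, \eqref{unst} implies both the failure of \eqref{ms} and the unboundedness of the ratio considered in \cite{XL}.

\begin{thm}\label{thm1}
(i) There is a deterministic nonnegative sequence $\{w_t\}$ satisfying Assumption \ref{ass} that destabilizes every self-tuning system of order one.\\
(ii) Let $c_0$ be the space of sequences tending to zero, with the supremum norm. The sequences that destabilize every self-tuning system of order one contain a dense $G_\delta$ subset of $c_0$.
\end{thm}

\begin{thm}\label{thm2}
(i) There is a sequence $\{w_t\}$ of independent random variables, all of whose realizations satisfy Assumption \ref{ass}, such that each self-tuning system, of any order, is destabilized with probability one.\\
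(ii) Let $\mu$ be a $\sigma$-finite Borel measure on the set of self-tuning systems of all orders, for example Lebesgue measure for each $(p,t_0)$. There is a deterministic sequence satisfying Assumption \ref{ass} that destabilizes every system of order one and $\mu$-almost every system of higher order.
\end{thm}

\begin{rem}
Since $t_0$ and the state at time $t_0$ are arbitrary, neither random initialization nor a finite identification experiment protects a first-order system from the sequence of Theorem \ref{thm1}. Both theorems remain true if $u_t$ is replaced by a known combination $b_0u_t+\dots+b_lu_{t-l}$ with $b_0\ne0$, because \eqref{cl} is unchanged.
\end{rem}

\begin{rem}
The noise in Theorem \ref{thm2}(i) consists of random signs on some time intervals and is deterministic on the others. It is not centered, so there is no conflict with \cite{GC}. We do not know whether the null set in Theorem \ref{thm2}(ii) can be removed, and we do not treat unknown input coefficients.
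\end{rem}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

The state of \eqref{cl} is $(\varphi,\xi)$, where $\xi\triangleq(\tth,R)$ has the norm $|\xi|=|\tth|+\|R\|$. Let $\cZ_p$ be the set of states with $R>0$, and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. A \emph{word} is a finite noise sequence. We use two consequences of \eqref{cl}. The first is
\begin{equation}\label{normal}
R_{t+1}\tth_{t+1}=R_t\tth_t-\varphi_tw_{t+1}.
\end{equation}
The second is that, for every $c\ne0$, trajectories are mapped to trajectories by
\begin{equation}\label{scale}
(\varphi_t,\tth_t,R_t,w_t)\mapsto(c\varphi_t,\tth_t,c^2R_t,cw_t).
\end{equation}

The noise is built in rounds, each with three parts. The first part lets the regulator learn the plant, which brings different trajectories close together (Lemmas \ref{tune1} and \ref{tunep}). The second is a slow ramp that moves all of them far into the unstable region (Lemmas \ref{curve} and \ref{shadow}). The third is a short silence, during which they burst (Lemma \ref{burst}).

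For $\sigma,S>0$, call a state \emph{$(\sigma,S)$-tuned} if
$$
|\varphi|\le2p\sigma\qquad\text{and}\qquad|\tth|+\|S^{-1}R-I\|\le S^{-1/3}.
$$

\begin{lem}\label{tune1}
Let $\cK\subset\cZ_1$ be compact and $\sigma>0$. For all sufficiently large $S$, the word made of $\lfloor S/\sigma^2\rfloor$ copies of $(0,\sigma)$ takes every state in $\cK$ to a $(\sigma,S)$-tuned state.
\end{lem}

\begin{proof}
By \eqref{cl} and \eqref{normal}, one copy of $(0,\sigma)$ takes $(y,\tth,R)=(x,\vartheta,r)$ to
$$
x'=\sigma+\frac{r}{r+x^2}\,\vartheta^2x,\qquad
\vartheta'=\vartheta\,\frac{r-\sigma x}{r'},\qquad
r'=r+(1+\vartheta^2)x^2 .
$$
Let $(x_k,\vartheta_k,r_k)$ be an orbit of this map. Since $x\ge0$ implies $x'\ge\sigma$, either $x_k<0$ for all $k$, or $x_k\ge\sigma$ for all large $k$.

Suppose the first alternative holds. From $x_{k+1}<0$ we get $\sigma<\vartheta_k^2|x_k|$. Hence $|r_k-\sigma x_k|\le r_{k+1}-x_k^2$, and
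$$
|\vartheta_{k+1}|\le|\vartheta_k|\,(1-x_k^2/r_{k+1}).
$$
Thus $\vartheta_k$ is bounded, $|x_k|$ is bounded away from zero, and $r_k\to\infty$. It follows that $\sum_k(r_{k+1}-r_k)/r_{k+1}=\infty$, so $\sum_kx_k^2/r_{k+1}=\infty$ and $\vartheta_k\to0$. But then $|x_{k+1}|\le|x_k|-\sigma$ for all large $k$, which is impossible.

So $x_k\ge\sigma$ eventually, and $r_k\to\infty$. Once also $r_k\ge\sigma^2$, we have
$$
|r_k-\sigma x_k|\le\max\{r_k,\sigma x_k\}\le\sqrt{r_kr_{k+1}},
$$
so that $|\vartheta_k|\sqrt{r_k}$ is nonincreasing. Therefore $\vartheta_k\to0$ and $x_k\to\sigma$, and the orbit enters the open set
$$
\mathcal G\triangleq\{0<x<2\sigma,\ |\vartheta|<1/2,\ r>2\sigma^2\}.
$$
This set is forward invariant, and $|r'\vartheta'|\le|r\vartheta|$ on it. By compactness, all orbits from $\cK$ lie in $\mathcal G$ from a common index on. Uniformly on $\cK$, we obtain successively $\vartheta_k=O(1/k)$, $x_k=\sigma+O(k^{-2})$ and $r_k=k\sigma^2+O(1)$. The lemma follows.
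\end{proof}

The next lemma is a version of the stochastic stability theorem that is uniform in the initial state. Its proof adapts the argument of \cite{GC} and \cite{Guo}.

\begin{lem}\label{tunep}
Let $\cK\subset\cZ_p$ be compact, $\sigma>0$ and $\nu\in(0,1)$. Let $N=\lfloor S/\sigma^2\rfloor$, and let $w_1,\dots,w_N$ be independent and uniform on $\{-\sigma,\sigma\}$. If $S$ is sufficiently large, then for each initial state in $\cK$ the state at time $N$ is $(\sigma,S)$-tuned with probability at least $1-\nu$.
\end{lem}

\begin{proof}
Constants depend only on $p,\cK,\sigma,\nu$. Put $\pi_t=\tth_t^T\varphi_t$, $\ell_t=\varphi_t^TR_t^{-1}\varphi_t$, $V_t=\tth_t^TR_t\tth_t$, and
$$
\lambda_t=\frac{\pi_t^2}{1+\ell_t},\quad m_t=\frac{-2\pi_t}{1+\ell_t},\quad
\Gamma=\sum_{t<N}\lambda_t,\quad H=\max\{2,y_{1-p}^2,\dots,y_N^2\}.
$$
From \eqref{cl},
$$
V_{t+1}-V_t=w_{t+1}^2-\frac{y_{t+1}^2}{1+\ell_t}
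=-\lambda_t+m_tw_{t+1}+\frac{\sigma^2\ell_t}{1+\ell_t}.
$$
Since $m_t^2\le4\lambda_t$ and $\cosh s\le e^{s^2/2}$, the variable $\exp\{(4\sigma^2)^{-1}\sum_{t<N}(m_tw_{t+1}-\lambda_t/2)\}$ has mean at most one. By the inequalities of Markov and Azuma, for large $N$ the event
\begin{equation}\label{event}
\sum_{t<N}m_tw_{t+1}\le\frac\Gamma2+4\sigma^2\log\frac2\nu,\qquad
\max_{1\le i\le p}\Big|\sum_{t=1}^{N-i}w_tw_{t+i}\Big|\le N^{3/5}
\end{equation}
has probability at least $1-\nu$. We work on this event. Since $\ell_t/(1+\ell_t)\le\log(\det R_{t+1}/\det R_t)$, summing the increments of $V_t$ gives $\Gamma\le C\log(NH)$.

Let $\delta_t=\operatorname{tr}(R_t^{-1}-R_{t+1}^{-1})\ge0$, so that $\sum_t\delta_t\le C$. As $\varphi_t^TR_{t+1}^{-1}\varphi_t\le1$, we have $\ell_t\le1+\delta_t|\varphi_t|^2$. Hence
\begin{equation}\label{pi}
\pi_t^2\le2\lambda_t+\lambda_t\delta_t|\varphi_t|^2,\qquad
y_{t+1}^2\le2\sigma^2+4\Gamma+2p\lambda_t\delta_t\max_{i\le t}y_i^2 .
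\end{equation}
Induction, the bound $\log(1+s)\le\sqrt s$ and the Cauchy--Schwarz inequality give
$$
H\le(C+4\Gamma)\prod_{t<N}(1+2p\lambda_t\delta_t)\le(C+4\Gamma)e^{C\sqrt\Gamma}.
$$
Thus $\log H\le C\sqrt{\log(NH)}$, and so $\log H\le C\sqrt{\log N}$. By \eqref{pi}, $\sum_{t<N}\pi_t^2\le C\Gamma H\le N^{1/5}$ for large $N$.

Now substitute $y_{t+1}=w_{t+1}+\pi_t$ into $R_t$ and into the sum of \eqref{normal}. By \eqref{event} and the Cauchy--Schwarz inequality,
$$
R_t=SI+O(N^{3/5}),\qquad R_t\tth_t=O(N^{3/5}),\qquad N-p\le t\le N .
$$
For these $t$ we get $|\tth_t|+\|S^{-1}R_t-I\|=O(N^{-2/5})$ and $\pi_t=O(N^{-2/5}\sqrt H)=o(1)$. In particular, $|\varphi_N|\le2p\sigma$ for large $N$.
\end{proof}

We turn to the ramp. A \emph{block} with value $a$ is the word $(0,\dots,0,a)$ of length $p$. Let $c\ne0$ and $h=c^2$. The block with value $c\alpha$ takes $(c\psi,\xi)$ to $(c\psi^+,\xi^+)$, where
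\begin{equation}\label{block}
\psi^+=M(\xi)\psi+\alpha e_1+hf(\xi,\psi,\alpha,h),\qquad
\xi^+=\xi+hg(\xi,\psi,\alpha,h).
\end{equation}
Here $M(\xi)$ is the $p$th power of the companion matrix with first row $\tth^T$. Indeed, after outputs and noises are divided by $c$, every increment of $\tth$ and $R$ in \eqref{cl} carries an explicit factor $h$. This also shows that $f$ and $g$ are obtained from their arguments by finitely many additions, multiplications and matrix inversions. Each matrix to be inverted equals $R$ when $h=0$, and is at least $R$ when $h\ge0$. So $f$ and $g$ are smooth on $\{R>0,\ h\ge0\}$.

If $\xi=(-\tau e_p,rI)$ and $\psi=xe_1$, the rescaled regressor runs through $xe_1,\dots,xe_p$ during the block, and only the last new output can be nonzero. At such points,
\begin{equation}\label{slice}
M=-\tau I,\qquad f=0,\qquad g=\Big(-\frac{x(\alpha-\tau x)}{r+hx^2}\,e_p,\ x^2I\Big).
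\end{equation}

For $\kappa\in[3/4,1]$ and complex $|\zeta|<1$, define
\begin{equation}\label{koebe}
\tau(\zeta)\triangleq\kappa\Big(\frac{1+\zeta}{1-\zeta}\Big)^2-1,\qquad
x(\zeta)\triangleq\sqrt{\tau'(\zeta)}\,e^{\tau(\zeta)/2},\qquad A\triangleq(1+\tau)x .
\end{equation}
As $\tau'=4\kappa(1+\zeta)/(1-\zeta)^3$ has no zero in the disc, we may take the analytic square root that is positive on $[0,1)$. The function $\tau$ is an affine image of the Koebe function. It is unbounded on $[0,1)$, yet it \emph{omits the ray $(-\infty,-1]$} on the whole disc, because $(1+\zeta)/(1-\zeta)$ has positive real part. By \eqref{slice}, the functions $Y_*\triangleq xe_1$ and $X_*\triangleq(-\tau e_p,e^\tau I)$ satisfy
\begin{equation}\label{limit}
Y_*=M(X_*)Y_*+Ae_1,\qquad X_*'=g(X_*,Y_*,A,0).
\end{equation}

Let $0<\eps<1$, $q=1-\eps$, and $(DF)(\zeta)\triangleq F(q\zeta)$. Consider the equations
\begin{equation}\label{inv}
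\begin{aligned}
Y&=\sqrt q\,M(DX)\,DY+Ae_1+\eps\zeta f(\Omega),\\
X&=DX+\eps\zeta g(\Omega),\qquad\qquad \Omega\triangleq(DX,\sqrt q\,DY,A,\eps\zeta).
\end{aligned}
\end{equation}
For $\zeta>0$, they state by \eqref{block} that the block with value $\sqrt{\eps\zeta}A(\zeta)$ takes the state $(\sqrt{\eps q\zeta}\,Y(q\zeta),X(q\zeta))$ to $(\sqrt{\eps\zeta}\,Y(\zeta),X(\zeta))$.

Let $\cW_\rho$ be the Banach algebra of real power series $F=\sum_nF_n\zeta^n$ with $\|F\|_\rho\triangleq\sum_n|F_n|\rho^n<\infty$. The same notation is used for vector and matrix coefficients.

\begin{lem}\label{curve}
Let $\rho\in[1/2,1)$. There are $\delta_\rho,C_\rho>0$, depending only on $p$ and $\rho$, with the following property. For $\kappa\in[3/4,1]$, $0<\eps\le\delta_\rho$ and $|\eta-X_*(0)|\le\delta_\rho$, equations \eqref{inv} have a solution $(Y_\eta,X_\eta)$ in $\cW_\rho$ with $X_\eta(0)=\eta$, and
\begin{align}
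\|(Y_\eta,X_\eta)-(Y_*,X_*)\|_\rho&\le C_\rho\big(\eps+|\eta-X_*(0)|\big),\label{near}\\
\|(Y_\eta,X_\eta)-(Y_{\eta'},X_{\eta'})\|_\rho&\le C_\rho|\eta-\eta'|.\label{lip}
\end{align}
Moreover, there is a $\beta\in(0,1/20]$, depending only on $p$, such that $\eta\mapsto X_\eta(\zeta)-\eta$ is $\frac12$-Lipschitz for each $\zeta\in[0,\beta]$.
\end{lem}

\begin{proof}
Write $\cW=\cW_\rho$. Constants depend only on $p$ and $\rho$, and $\eps$ is sufficiently small. Cauchy's estimates and $1-q^n\le n\eps$ give, for $F$ analytic in the unit disc,
\begin{equation}\label{cauchy}
\|F\|_\rho+\eps^{-1}\|DF-F\|_\rho\le C\max_{|\zeta|\le(1+\rho)/2}|F(\zeta)|.
\end{equation}
Define an operator $J$ by $J\zeta^{n-1}=\eps(1-q^n)^{-1}\zeta^n$ for $n\ge1$, so that $(I-D)JF=\eps\zeta F$. Both $D$ and $J$ have norm at most one. From $1-n\eps\le q^n\le(1+n\eps)^{-1}$ we get
\begin{equation}\label{J}
\frac1n\le\frac{\eps}{1-q^n}\le\frac1n+\eps .
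\end{equation}
Hence $J$ is within $\eps$ of the operator $F\mapsto\int_0^\zeta F$. Equations \eqref{inv} with $X(0)=\eta$ are equivalent to $\mathcal F(Y,X)=(0,\eta)$, where
$$
\mathcal F(Y,X)\triangleq\big(Y-\sqrt q\,M(DX)DY-Ae_1-\eps\zeta f(\Omega),\ \ X-Jg(\Omega)\big).
$$

Both $e^\tau$ and $e^{-\tau}$ are bounded in $\cW$, uniformly in $\kappa$. By their algebraic form, $f$ and $g$ therefore act on a ball of fixed radius about $(X_*,Y_*,A,0)$ in $\cW$, with bounded derivatives up to order two. Consequently $\mathcal F$ has a bounded second derivative on a fixed ball about $(Y_*,X_*)$, uniformly in $\eps$ and $\kappa$. By \eqref{limit}, \eqref{cauchy} and \eqref{J},
\begin{equation}\label{resid}
\mathcal F(Y_*,X_*)=(0,X_*(0))+O(\eps).
\end{equation}
Up to $O(\eps)$ in operator norm, the derivative of $\mathcal F$ at this point is
$$
\mathcal L(U,V)\triangleq\big(EU-B_1DV,\ \ V-J(B_2DU+B_3DV)\big),\qquad E\triangleq I+\tau D,
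$$
where $B_1,B_2,B_3$ are multiplications by matrix functions that are bounded in $\cW$. We claim that $\|\mathcal L^{-1}\|\le C$.

We first invert $E$, which acts componentwise. Since $\tau$ omits $(-\infty,-1]$, the functions $k_s\triangleq1/(1+s\tau)$, $0\le s\le1$, are analytic in the unit disc. By compactness, they are bounded on $|\zeta|\le(1+\rho)/2$, uniformly in $s$ and $\kappa$. Define $G\zeta^n=\zeta^nk_{q^n}$. Then
$$
EG\zeta^n=\zeta^n\big(1+s\tau\,(Dk_s-k_s)\big),\qquad s=q^n .
$$
As $\cW$ is a weighted $\ell^1$ space, operator norms can be computed on monomials. So \eqref{cauchy} yields $\|G\|\le C$ and $\|EG-I\|\le C\eps$, and $G(EG)^{-1}$ is a right inverse of $E$ with bounded norm. Further, $E$ multiplies the lowest nonzero coefficient of a series, say of degree $n$, by $1+q^n\tau(0)\ge3/4$. Thus $E$ is injective and preserves the order of vanishing at zero. We conclude that $\|E^{-1}\|\le C$ and that $E^{-1}$ preserves each subspace $\zeta^j\cW$.

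Eliminating $U$ reduces the inversion of $\mathcal L$ to that of $I-JH$, where
$$
H\triangleq B_2DE^{-1}B_1D+B_3D .
$$
We have $\|H\|\le C$, and $H$ preserves each $\zeta^j\cW$. By \eqref{J}, $J$ maps $\zeta^{j-1}\cW$ into $\zeta^j\cW$ with norm at most $1/j+\eps$. Therefore
$$
\|(JH)^m\|\le\prod_{j=1}^mC\Big(\frac1j+\eps\Big).
$$
If $C\eps\le1/4$, every factor with $j\ge4C$ is at most $1/2$. The Neumann series for $(I-JH)^{-1}$ thus converges with a uniform bound, which proves the claim.

It follows that $W\mapsto W-\mathcal L^{-1}(\mathcal F(W)-(0,\eta))$ is $\frac12$-Lipschitz on a sufficiently small fixed ball about $(Y_*,X_*)$. By \eqref{resid}, it maps this ball into itself if $\delta_\rho$ is small. Its fixed point satisfies \eqref{inv}, \eqref{near} and \eqref{lip}.

For the last assertion, decrease $\delta_\rho$ so that $\delta_\rho\le\delta_{1/2}$ and $\|M(\eta)\|<1$. This is possible because $|\tau(0)|\le1/4$. Compare coefficients in \eqref{inv}. For $n\ge1$, the second equation determines $X_n$ from the coefficients of lower degree. The first equation then determines $(I-q^{n+1/2}M(\eta))Y_n$, and hence $Y_n$; the same holds for $n=0$. So the power series $(Y_\eta,X_\eta)$ coincides with the one obtained for $\rho=1/2$. Since $X_\eta-\eta$ has no constant term, \eqref{lip} for $\rho=1/2$ gives
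$$
|(X_\eta(\zeta)-\eta)-(X_{\eta'}(\zeta)-\eta')|\le2\zeta\,C_{1/2}|\eta-\eta'|,\qquad0\le\zeta\le1/2 .
$$
Take $\beta=\min\{1/20,\,1/(4C_{1/2})\}$.
\end{proof}

We can now specify the ramp. Given $\Lambda\ge12$, define $\rho\in[1/2,1)$, $\gamma$, $\kappa$ and $\Theta$ by
$$
\Big(\frac{1+\rho}{1-\rho}\Big)^2=\Lambda,\qquad\gamma=\beta^{\log_2(4\Lambda)},\qquad
\kappa=\Big(\frac{1-\gamma}{1+\gamma}\Big)^2,\qquad\Theta=\tau(\rho)=\kappa\Lambda-1 .
$$
Since $\gamma<\beta\le1/20$, we have $\kappa\in[3/4,1]$ and
\begin{equation}\label{par}
X_*(\gamma)=(0,I),\qquad0\le\tau\le\tfrac14\ \text{ on }[\gamma,\beta],\qquad
\max\{8,\Lambda/2\}\le\Theta\le\Lambda-1 .
\end{equation}
For an integer $n\ge1$, put $q=(\gamma/\rho)^{1/n}$, $\eps=1-q$ and $\zeta_k=\gamma q^{-k}$, so that $\zeta_0=\gamma$ and $\zeta_n=\rho$. The \emph{ramp} consists of the $n$ blocks with values
$$
a_k\triangleq\sqrt{\eps\zeta_k}\,A(\zeta_k)>0,\qquad1\le k\le n .
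$$
Note that $n\eps\to\log(\rho/\gamma)$ as $n\to\infty$. On $[0,\rho]$ we have $\zeta\tau'=4\zeta(1+\tau)/(1-\zeta^2)\le\Lambda^{3/2}$. Together with $\eps\le\log(1/q)$, this gives
\begin{equation}\label{cost}
a_k^2\le\eps\Lambda^{7/2}e^\Theta,\qquad n\eps\le\log(1/\beta)\log_2(4\Lambda).
\end{equation}
Put $b\triangleq\sqrt\rho\,x(\rho)>0$. In the next two lemmas, constants may depend on $p$, $\Lambda$ and $B$, but not on $n$ or on the initial state.

\begin{lem}\label{shadow}
Fix $\Lambda\ge12$ and $B>0$. For large $n$, the ramp takes every state with $|\varphi|\le B\sqrt\eps$ and $|\xi-(0,I)|\le\eps^{1/4}$ to a state with
\begin{equation}\label{end}
\varphi=\sqrt\eps\,\big(be_1+O(\eps^{1/4})\big),\qquad\xi=(-\Theta e_p,e^\Theta I)+O(\eps^{1/4}).
\end{equation}
\end{lem}

\begin{proof}
Let $(\sqrt\eps\,\psi_k,\xi_k)$ be the state after $k$ blocks. It obeys \eqref{block} with $h=\eps$ and bounded $\alpha$. By Lemma \ref{curve}, the same recursion is satisfied by
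$$
(\psi_k^\eta,\xi_k^\eta)\triangleq\big(\sqrt{\zeta_k}\,Y_\eta(\zeta_k),X_\eta(\zeta_k)\big),\qquad0\le k\le n .
$$
We only use $\eta=X_*(0)+O(\eps^{1/4})$. For such $\eta$, \eqref{near} and \eqref{slice} give
\begin{equation}\label{ref}
(\psi_k^\eta,\xi_k^\eta)=\big(\sqrt{\zeta_k}\,Y_*(\zeta_k),X_*(\zeta_k)\big)+O(\eps^{1/4}),\qquad
\|M(\xi_k^\eta)\|=\tau(\zeta_k)+O(\eps^{1/4}).
\end{equation}
All the states compared below lie in a fixed compact set on which $M,f,g$ are Lipschitz.

We need the following consequence of Lemma \ref{curve}. If $\zeta\in[0,\beta]$, $|\eta-X_*(0)|\le\delta_\rho/2$ and $d\triangleq|\xi-X_\eta(\zeta)|\le\delta_\rho/4$, then
\begin{equation}\label{solve}
X_{\eta'}(\zeta)=\xi\quad\text{for some $\eta'$ with }|\eta'-\eta|\le2d .
\end{equation}
Indeed, $\eta'\mapsto\eta'-X_{\eta'}(\zeta)+\xi$ is a contraction of the closed ball of radius $2d$ about $\eta$.

\emph{The stable part.} Let $n_1$ be the last index with $\zeta_{n_1}\le\beta$. By \eqref{near}, \eqref{par} and \eqref{solve}, there is an $\eta_0$ with $\xi_0=\xi_0^{\eta_0}$ and $|\eta_0-X_*(0)|\le4\eps^{1/4}$. We construct $\eta_k$ for $k\le n_1$ such that, with $\Delta_k\triangleq|\psi_k-\psi_k^{\eta_k}|$,
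\begin{equation}\label{ind}
\xi_k=\xi_k^{\eta_k},\qquad\Delta_k\le2^{-k}\Delta_0,\qquad|\eta_k-\eta_0|\le(1-2^{-k})\eps^{1/4}.
\end{equation}
Note that $\Delta_0=O(1)$. If \eqref{ind} holds for some $k<n_1$, then \eqref{block}, \eqref{par} and \eqref{ref} give
$$
|\psi_{k+1}-\psi_{k+1}^{\eta_k}|\le\tfrac13\Delta_k,\qquad
|\xi_{k+1}-\xi_{k+1}^{\eta_k}|\le C\eps\Delta_k .
$$
By \eqref{solve}, there is an $\eta_{k+1}$ with $\xi_{k+1}=\xi_{k+1}^{\eta_{k+1}}$ and $|\eta_{k+1}-\eta_k|\le2C\eps\Delta_k\le2^{-k-1}\eps^{1/4}$. By \eqref{lip}, $\Delta_{k+1}\le(\frac13+O(\eps))\Delta_k\le\frac12\Delta_k$. This proves \eqref{ind}.

\emph{The remaining part.} Fix $\eta=\eta_{n_1}$. For $k\ge n_1$, put
$$
P_k=|\psi_k-\psi_k^\eta|,\qquad Q_k=|\xi_k-\xi_k^\eta|,\qquad d_k=P_k+\eps^{-1/2}Q_k .
$$
As long as $d_k\le1$, \eqref{block} and \eqref{ref} yield
$$
P_{k+1}\le\big(\Theta+O(\eps^{1/4})\big)P_k+CQ_k,\qquad Q_{k+1}\le Q_k+C\eps(P_k+Q_k).
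$$
Since $\Theta\le\Lambda-1$, we get $d_{k+1}\le\Lambda d_k$ for large $n$. Let $L=\log(1/\beta)/\log(1/q)$, which is proportional to $n$. The choice of $\gamma$ gives $n_1\ge L\log_2(2\Lambda)-1$, while $n-n_1\le L+1$. Hence, by induction,
$$
d_k\le\Lambda^{n-n_1}2^{-n_1}\Delta_0\le2\Lambda\,2^{-L}\Delta_0\le\eps,\qquad n_1\le k\le n .
$$
Now \eqref{end} follows from \eqref{ref} with $k=n$.
\end{proof}

From now on we choose $n$ as a function of a large integer $m$: it is the least integer for which $\eps b^2\Theta^{2m}\le e^\Theta$. Since $n\eps$ has a positive limit, as $m\to\infty$ we have
\begin{equation}\label{phase}
n\to\infty,\qquad\eps b^2\Theta^{2m}\to e^\Theta,\qquad m=O(\log(1/\eps)).
\end{equation}

\begin{lem}\label{burst}
For large $m$, starting from any state that satisfies \eqref{end}, the output at the end of $m+2$ zero blocks satisfies $y^2\ge\Theta^4e^\Theta/40$.
\end{lem}

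\begin{proof}
Apply \eqref{scale} with $c=e^{-\Theta/2}$. Write the rescaled state after $k$ blocks as $((-\Theta)^{k-m}v_k,\xi_k)$, and put $h_k=\Theta^{2(k-m)}$. By \eqref{block},
$$
v_{k+1}=-\Theta^{-1}\big(M(\xi_k)v_k+h_kf(\xi_k,v_k,0,h_k)\big),\qquad
\xi_{k+1}=\xi_k+h_kg(\xi_k,v_k,0,h_k).
$$
By \eqref{end} and \eqref{phase}, $v_0=s_0e_1+O(\eps^{1/4})$ and $\xi_0=(-\Theta e_p,I)+O(\eps^{1/4})$, where $s_0=(-\Theta)^m\sqrt\eps\,be^{-\Theta/2}$ satisfies $\frac12\le s_0^2\le1$.

By \eqref{slice}, the solution without the error terms is $\bar v_k=s_ke_1$, $\bar\xi_k=(-\Theta r_k^{-1}e_p,r_kI)$, where
$$
r_0=1,\qquad r_{k+1}=r_k+h_ks_k^2,\qquad s_{k+1}=s_k/r_k .
$$
Clearly $|s_k|\le1$. Since $\Theta\ge8$, we have $r_k\le1+h_k/63$ for $k\le m$, and $\sum_{k\le m}h_k\le64/63$. Hence $\prod_{k\le m}r_k^2\le2$ and $r_{m+1}\le3$, so that
\begin{equation}\label{sm}
s_{m+2}^2\ge1/36 .
\end{equation}
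For $k\le m+1$, the points $(\bar\xi_k,\bar v_k,0,h_k)$ stay in a compact set independent of $m$, and $\|M(\bar\xi_k)\|\le\Theta$.

Put $P_k=|v_k-\bar v_k|$ and $Q_k=|\xi_k-\bar\xi_k|$. There is a $C\ge1$ such that, for $k\le m+1$ and as long as $P_k+Q_k\le1/2$,
$$
P_{k+1}\le(1+Ch_k)P_k+CQ_k,\qquad Q_{k+1}\le Q_k+Ch_k(P_k+Q_k).
$$
Then $d_k\triangleq P_k+C(m+3-k)Q_k$ dominates $P_k+Q_k$ and satisfies
$$
d_{k+1}\le\big(1+C^2(m+3-k)h_k\big)d_k .
$$
The sum $\sum_{k\le m+1}(m+3-k)h_k$ is bounded independently of $m$, and $d_0=O(m\eps^{1/4})\to0$ by \eqref{phase}. By induction, $\max_{k\le m+2}d_k\to0$. The final rescaled output is $\Theta^2e_1^Tv_{m+2}$, so the lemma follows from \eqref{sm}.
\end{proof}

The three parts combine into one round.

\begin{lem}\label{round}
Let $\cK\subset\cZ_p$ be compact, $\sigma,K>0$ and $\nu\in(0,1)$. There are arbitrarily large $T$ and words $(w_1,\dots,w_T)$ with independent entries in $[-\sigma,\sigma]$ such that, for each initial state in $\cK$, with probability at least $1-\nu$,
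\begin{equation}\label{goal}
\max_{1\le t\le T}|\tth_t|>K\qquad\text{and}\qquad y_T^2>KT .
\end{equation}
If $p=1$, the word can be taken deterministic and nonnegative, and \eqref{goal} holds for all initial states in $\cK$.
\end{lem}

\begin{proof}
Given $\Lambda$ and $m$, put
$$
S\triangleq\frac{\sigma^2}{\eps\Lambda^{7/2}e^\Theta}.
$$
Begin with the word of Lemma \ref{tune1} if $p=1$, and with that of Lemma \ref{tunep} otherwise. Continue with the ramp multiplied by $\sqrt S$, and finish with $m+2$ zero blocks. By \eqref{cost}, all entries are bounded by $\sigma$.

Fix $\Lambda$ and let $m\to\infty$, so that $S\to\infty$. The state after the first part is $(\sigma,S)$-tuned, surely if $p=1$ and with probability at least $1-\nu$ otherwise. Apply \eqref{scale} with $c=S^{-1/2}$. Since $S^{-1/3}=O(\eps^{1/3})$, the rescaled state meets the hypotheses of Lemma \ref{shadow} with $B=2p\Lambda^{7/4}e^{\Theta/2}$. Lemmas \ref{shadow} and \ref{burst}, together with $\Theta\ge\Lambda/2$, give for large $m$
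$$
\max_{1\le t\le T}|\tth_t|\ge\frac\Lambda2-1,\qquad
y_T^2\ge\frac{S\Theta^4e^\Theta}{40}\ge\frac{\sigma^2\sqrt\Lambda}{640\,\eps}.
$$
On the other hand, by \eqref{cost} and \eqref{phase}, for large $m$,
$$
T\le\frac{2S}{\sigma^2}+p(n+m+2)\le\frac{c_p\log\Lambda}{\eps}.
$$
Here $c_p$ depends only on $p$, because $\beta$ does. Therefore
$$
\frac{y_T^2}{T}\ge\frac{\sigma^2\sqrt\Lambda}{640\,c_p\log\Lambda}.
$$
Choose $\Lambda$ so that this bound and $\Lambda/2-1$ both exceed $K$, and then take $m$ large.
\end{proof}

Let $\mathcal C_{p,j}$ be the compact set of states in $\cZ_p$ with $|\varphi|\le j$, $|\tth|\le j$ and $j^{-1}I\le R\le jI$. These sets increase with $j$ and exhaust $\cZ_p$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
(i) Put $T_0=0$ and suppose that the noise has been defined up to time $T_{j-1}$. Let $\cK_j$ be the set of states that can be reached at time $T_{j-1}$ from $\mathcal C_{1,j}$, starting at any time $t_0\le T_{j-1}$, under any noise bounded by $w$. This set is compact by continuity. Append a word given by Lemma \ref{round} for $\cK_j$, $\sigma=w/j$ and $K=2j$, of length greater than $T_{j-1}$. Let $T_j$ be the time at which it ends. The resulting sequence is nonnegative and satisfies Assumption \ref{ass}.

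The state at time $T_{j-1}$ of any given first-order system belongs to $\cK_j$ for all large $j$. For these $j$,
\begin{equation}\label{succ}
\max_{T_{j-1}<t\le T_j}|\tth_t|>2j,\qquad y_{T_j}^2>2j(T_j-T_{j-1})\ge jT_j,
\end{equation}
which proves \eqref{unst}.

(ii) Let $\mathcal U_j\subset c_0$ consist of the noises with the following property: for every $t_0\le j$ and every state in $\mathcal C_{1,j}$ at time $t_0$, there are $s,t>j$ with $|\tth_s|>j$ and $y_t^2>jt$. By continuity and compactness, $\mathcal U_j$ is open.

To see that it is dense, take a sequence in $c_0$ and $\sigma>0$. Choose $T'\ge j$ such that $|w_t|\le\sigma$ for $t>T'$. The states at time $T'$ that arise from the initial data in the definition of $\mathcal U_j$ form a compact set. Apply Lemma \ref{round} to this set with $K=2j$, and take a word of length at least $T'$. Replace the noise after time $T'$ by this word, followed by zeros. The new sequence lies in $\mathcal U_j$ and is within $2\sigma$ of the old one.

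By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ set. Each of its elements destabilizes every first-order system.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
(i) Choose $p_1,p_2,\dots$ so that every positive integer occurs infinitely often. Repeat the construction of Theorem \ref{thm1}(i), using in round $j$ the order $p_j$, the set $\mathcal C_{p_j,j}$ and $\nu=2^{-j}$. Take the words of different rounds to be independent, and deterministic when $p_j=1$. The sets $\cK_j$ and the times $T_j$ are not random. So the $w_t$ are independent, and every realization satisfies Assumption \ref{ass}.

Fix a system of order $p$. For all large $j$ with $p_j=p$, its state at time $T_{j-1}$ lies in $\cK_j$ and is independent of the $j$th word. Hence \eqref{succ} fails with probability at most $2^{-j}$. By the Borel--Cantelli lemma, \eqref{unst} holds almost surely. If $p=1$, it holds for every realization.

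(ii) The set of pairs (realization, system) for which \eqref{unst} fails is Borel. By (i) and Tonelli's theorem, almost every realization destabilizes $\mu$-almost every system. Any such realization also destabilizes every first-order system, and so has the required properties.
\end{proof}

\end{document}
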